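\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\T}{{\mathrm{T}}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\fn}[1]{\|#1\|_{\rm F}}
\newcommand{\op}[1]{\|#1\|_{\rm op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Exact Minimax Synchronization and the Replica Formula\\ on General Graphs of Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider measurements $Y_{jk}=z_j^*\bar z_k^*+\sigma W_{jk}$ with Gaussian noise on the edges of an arbitrary deterministic graph with $n$ vertices. Assume only that $\sigma$ is bounded away from zero and that $\sigma^2$ plus the minimum degree tends to infinity. We determine the minimax risk of predicting $z_j^*\bar z_k^*$ on the edges, up to $o(n\sigma^2)$, in terms of an explicit system of $n$ equations. When $\sigma\to\infty$ and the degrees are $O(\sigma^2)$, the same system gives the minimax risk of estimating $z^*$ up to $o(n)$, provided that the graph has no sparse balanced cut or that a slowly vanishing amount of side information is available. In this regime, both results extend to irreducible compact matrix groups, away from first-order transitions. The main step is a proof that the replica-symmetric formula for low-rank matrix estimation with independent bounded factors holds for every signal-to-noise profile with bounded row sums and vanishing entries. The profile need not be random, positive semidefinite, block constant or convergent.
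\end{abstract}

\section{Introduction}

In phase synchronization \cite{singer}, one is given a graph on $[n]$ with edge set $E$ and adjacency matrix $A$, and observes
\begin{equation}\label{eq:model}
Y_{jk}=z_j^*\bar z_k^*+\sigma W_{jk},\qquad \{j,k\}\in E,\ j<k.
\end{equation}
The unknown $z_j^*$ lie in $\mathbb{C}_1=\{x\in\mathbb{C}:|x|=1\}$, and the $W_{jk}\sim\mathcal{CN}(0,1)$ are independent. We study the estimation loss and the prediction loss,
\[
\ell(\wh z,z)=\min_{a\in\mathbb{C}_1}\sum_{j=1}^n|\wh z_ja-z_j|^2,\qquad
L(\wh\Theta,z)=\sum_{\{j,k\}\in E}|\wh\Theta_{jk}-z_j\bar z_k|^2,
\]
where $\wh z\in\mathbb{C}_1^n$ and $\wh\Theta_{jk}\in\mathbb{C}$. Estimators may be randomized.

Gao and Zhang \cite{gz} treated the Erd\H{o}s--R\'enyi graph with edge probability $p$. They showed that the optimal error under $\ell$ is $(1+o(1))\frac{\sigma^2}{2p}$ when $\sigma^2=o(np)$ and $np/\log n\to\infty$, and they later extended this to orthogonal groups \cite{gz2}. These results need a random graph and a signal that dominates the noise. The second requirement has been removed on the complete graph, where the Bayes risk for $\sigma^2\asymp n$ is given by a replica-symmetric formula \cite{jmr,dam,dia,lm,ywf}. For other designs, there are Cram\'er--Rao bounds on general graphs \cite{bsab} and recovery guarantees on grids at small noise \cite{ammss,gs}. There are also replica formulas for inhomogeneous noise whose profile is block constant or has a limiting kernel \cite{reeves,cmx,br,gkkz}. They do not cover the hypercube, a high-dimensional lattice, or a general regular graph of slowly growing degree.

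In applications the graph is dictated by the experiment, so one would like the exact risk as a function of the graph. We give such a formula. For $x\ge 0$ let
\[
\rho_k(x)=\int_0^{2\pi}\cos(k\theta)\exp(x\cos\theta)\,d\theta\Big/\int_0^{2\pi}\exp(x\cos\theta)\,d\theta .
\]
With $w\sim\mathcal{CN}(0,1)$, define
\begin{equation}\label{eq:gr}
g(\gamma)=\E\big[\rho_1(2|\gamma+\sqrt\gamma w|)^2\big],\qquad r(\gamma)=2-2\,\E\rho_1(2|\gamma+\sqrt\gamma w|).
\end{equation}
If one uniform phase $z$ is observed through $\sqrt\gamma z+w$, the smallest mean squared error is $1-g(\gamma)$ among all estimators and $r(\gamma)$ among those of modulus one. Let $q\in[0,1]^n$ be the largest solution of
\begin{equation}\label{eq:fp}
q_j=g(\gamma_j),\qquad \gamma_j=\frac1{\sigma^2}\sum_{k=1}^nA_{jk}q_k,\qquad j\in[n].
\end{equation}
It is obtained by iterating (\ref{eq:fp}) from the all-ones vector. Write $D_{\min}$ and $D_{\max}$ for the extreme degrees. We say that the graphs have \emph{no sparse balanced cut} if, for some constant $c>0$,
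\begin{equation}\label{eq:cut}
\sum_{j\in T,\,k\notin T}A_{jk}\ge c\sigma^2|T|-o(n\sigma^2)\qquad\text{uniformly over }|T|\le n/2.
\end{equation}

\begin{thm}\label{thm:main}
Consider the model (\ref{eq:model}) on any sequence of graphs with $n\to\infty$.
\begin{itemize}
\item[(a)] If $\sigma$ is bounded away from zero and $\sigma^2+D_{\min}\to\infty$, then
\[
\inf_{\wh\Theta}\sup_{z\in\mathbb{C}_1^n}\E_zL(\wh\Theta,z)=\sum_{\{j,k\}\in E}(1-q_jq_k)+o(n\sigma^2).
\]
\item[(b)] If $\sigma\to\infty$ and $D_{\max}=O(\sigma^2)$, then
\[
\inf_{\wh z}\sup_{z\in\mathbb{C}_1^n}\E_z\ell(\wh z,z)\ge\sum_{j=1}^nr(\gamma_j)-o(n).
\]
Under the additional condition (\ref{eq:cut}), the left side equals $\sum_jr(\gamma_j)+o(n)$.
\end{itemize}
\end{thm}

Part (a) needs no regularity, expansion or connectivity. It covers the whole passage from useless data to accurate recovery. At one end, $q=0$ if and only if $\op{A}\le\sigma^2$. At the other end, if $D_{\min}/\sigma^2\to\infty$, the formula equals $(1+o(1))n\sigma^2/2$ on every graph. This is the constant of \cite{gz}, since on the complete graph $L(\wh z\wh z^{\rm H},z)=(1+o(1))n\ell(\wh z,z)$ whenever $\ell(\wh z,z)=o(n)$.

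The growth condition in (a) cannot be dropped. On a perfect matching with fixed $\sigma\ge1$, the formula gives $n/2$ while the risk is $(1-g(\sigma^{-2}))n/2$. Some condition like (\ref{eq:cut}) is needed in (b), because two components cannot be aligned with each other. Theorem \ref{thm:est} shows that a slowly vanishing amount of side information replaces (\ref{eq:cut}) on every graph. Our estimators are built from the posterior distribution, and we do not claim that they can be computed in polynomial time.

Theorem \ref{thm:main} follows from a result that is not specific to phases. Theorem \ref{thm:key} computes the mutual information of low-rank matrix estimation with arbitrary independent bounded factors, when the pair $\{j,k\}$ is observed with its own signal-to-noise ratio $s_{jk}$. If the row sums of $(s_{jk})$ are bounded, the error is $O(n\max s_{jk}^{1/12})$. In particular, at bounded signal-to-noise ratio per vertex, all regular graphs of large degree carry the same information per vertex as the complete graph. This includes priors with first-order transitions, for which the fixed-point equations have several stable solutions and the correct one has to be selected globally. To our knowledge, the formula was not known without structural assumptions on the profile.

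On a general graph there is no single overlap whose concentration would settle the problem. Each vertex sees the overlap of its own neighborhood, and the free energy fluctuates much more than one neighborhood can contribute. We show that these local overlaps nevertheless concentrate after a small perturbation. The reason is that the vectors of neighborhood averages form a set of metric entropy $o(n)$, and the corresponding overlap statistics are dominated by free energy increments. A second obstacle is that $A$ is indefinite. We handle it by averaging the free energy along a line on which all overlaps increase together, since the quadratic form of $A$ is convex along such a family.

Several ingredients come from earlier work. The covering argument is the one used for the naive mean-field approximation by Chatterjee and Dembo \cite{cd} and Basak and Mukherjee \cite{bm}. Perturbation by side information is standard in this area \cite{lm,barbier}. The use of convexity of the free energy to reach a Hopf-type formula follows Reeves \cite{reeves} and Chen, Mourrat and Xia \cite{cmx}. Lemma \ref{lem:cavity} is a version of the cavity method \cite{talagrand}.

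\paragraph{Paper Organization.} Section \ref{sec:key} states the formula for the mutual information. Section \ref{sec:group} derives minimax risks for compact groups. Section \ref{sec:phase} specializes to phases and completes the proof of Theorem \ref{thm:main}. The remaining proofs are in Section \ref{sec:proof}.

\paragraph{Notation.} For real matrices, $\ip{B}{C}=\Tr(B^\T C)$. The Frobenius, operator and nuclear norms are $\fn{\cdot}$, $\op{\cdot}$ and $\|\cdot\|_*$. For tuples $B=(B_1,\dots,B_n)$ of matrices, we write $\ip BC=\sum_j\ip{B_j}{C_j}$, $(SB)_j=\sum_ks_{jk}B_k$ and $B+uI=(B_j+uI_d)_j$. The order $\preceq$ is applied to each component. The covariance of a random matrix or tuple is that of its vectorization. Mutual information is denoted by $\MI$.

\section{A Key Theorem}\label{sec:key}

Let $X_1,\dots,X_n$ be independent random $d\times d$ real matrices with $\op{X_j}\le1$. Their laws $\pi_j$ are arbitrary and may differ. Vectors are included by padding with zero rows. Let $S=(s_{jk})$ be symmetric with nonnegative entries, zero diagonal and row sums $\lambda_j$. Let $h_1,\dots,h_n$ be positive semidefinite $d\times d$ matrices. We observe
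\begin{equation}\label{eq:gen}
Y_{jk}=\sqrt{s_{jk}}\,X_jX_k^\T+W_{jk}\quad(j<k),\qquad U_j=X_jh_j^{1/2}+W_j\quad(j\in[n]),
\end{equation}
where all noise entries are independent $\mathcal N(0,1)$. We call this the model $(S,h)$. Its free energy $F(S,h)$ is twice the Kullback--Leibler divergence of the law of $(Y,U)$ from the law of the noise alone. With $\Sigma_j=\E X_j^\T X_j$,
\begin{equation}\label{eq:MI}
2\,\MI(X;Y,U)=\sum_{j<k}s_{jk}\ip{\Sigma_j}{\Sigma_k}+\ip h\Sigma-F(S,h).
\end{equation}

Let $\psi_j(h_j)$ be the free energy of the single observation $U_j$, and let
\[
\psi_j^*(Q_j)=\sup_{y\succeq0}\{\ip{Q_j}y-\psi_j(y)\}.
\]
For tuples $0\preceq Q\preceq I$, define
\[
H(Q)=\sum_{j<k}s_{jk}\ip{Q_j}{Q_k},\qquad \Phi(Q)=H(Q)+\ip hQ-\sum_j\psi_j^*(Q_j).
\]
In the perturbed model $(S,h+uI)$, write $M_j=\E[X_j\mid Y,U]$, $R_j=M_j^\T M_j$ and $Q_j(u)=\E R_j$.

\begin{thm}\label{thm:key}
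Let $\Lambda\ge1$ and $\eta\in(0,1]$. Assume $\max_j\lambda_j\le\Lambda$ and $\fn S^2\le\eta\Lambda n$, and put $\kappa=\eta^{1/12}$. There is a constant $C$, depending only on $d$ and $\Lambda$, such that for every $h\succeq0$,
\[
\Big|F(S,h)-\sup_{0\preceq Q\preceq I}\Phi(Q)\Big|\le C\kappa n .
\]
Moreover, $\kappa^{-1}\int_0^\kappa\Phi(Q(u))\,du\ge\sup\Phi-C\kappa n$.
\end{thm}

Given the bound on the row sums, the condition on $\fn S$ holds whenever $\max s_{jk}\le\eta$. Since $2\ip{Q_j}{Q_k}\le\fn{Q_j}^2+\fn{Q_k}^2$, with equality for $Q_j=Q_k$, the theorem has the following consequence.

\begin{corollary}\label{cor:reg}
Suppose all $\pi_j$ are equal, and $S=\lambda A/D$ for a $D$-regular graph with $D\ge\lambda>0$. Then
\[
\Big|\frac{F(S,0)}n-\sup_{0\preceq Q_1\preceq I_d}\Big\{\frac\lambda2\fn{Q_1}^2-\psi_1^*(Q_1)\Big\}\Big|\le C(d,\lambda)\,D^{-1/12}.
\]
\end{corollary}

For instance, take uniform signs on the torus $(\mathbb Z/N\mathbb Z)^m$ with $N\ge3$. This is the Gaussian Edwards--Anderson model on the Nishimori line. As $m\to\infty$, its free energy per site converges to that of the Sherrington--Kirkpatrick model on the Nishimori line, uniformly in $N$.

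The probabilistic input to Theorem \ref{thm:key} is the next lemma.

\begin{lemma}\label{lem:dec}
Under the assumptions of Theorem \ref{thm:key}, fix $t\in[0,1]$ and $h\succeq0$. Define $M$, $R$ and $Q(u)$ in the model $(tS,h+uI)$. Each of
\begin{align*}
\Delta_1(u)&=\sum_{j<k}s_{jk}\,\E\fn{\E[X_jX_k^\T\mid Y,U]-M_jM_k^\T},\\
\Delta_2(u)&=\sum_j\E\Big\|\sum_ks_{jk}(R_k-Q_k(u))\Big\|_*,\\
\Delta_3(u)&=\Big|\sum_{j<k}s_{jk}\,\E\fn{\E[X_jX_k^\T\mid Y,U]}^2-H(Q(u))\Big|
\end{align*}
has average at most $C_1\kappa n$ over $u\in[0,\kappa]$, where $C_1$ depends only on $d$ and $\Lambda$.
\end{lemma}

\section{Minimax Risk of Group Synchronization}\label{sec:group}

Let $\G\ne\{I_d\}$ be a fixed closed subgroup of $O(d)$ that acts irreducibly on $\mathbb R^d$. For unknown $Z\in\G^n$ we observe $Z_jZ_k^\T+\sigma W_{jk}$ on the edges, with standard Gaussian matrices $W_{jk}$. After division by $\sigma$, this is the observation $Y$ of (\ref{eq:gen}) with $S=A/\sigma^2$. The losses are
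\[
\ell(\wh Z,Z)=\frac1d\min_{B\in\G}\sum_j\fn{\wh Z_jB-Z_j}^2,\qquad L(\wh\Theta,Z)=\frac1d\sum_{\{j,k\}\in E}\fn{\wh\Theta_{jk}-Z_jZ_k^\T}^2,
\]
with $\wh Z\in\G^n$. The problem is invariant under $Z_j\mapsto B_jZ_j$, also when the observations $U_j$ are present. Applying this transformation with independent Haar-distributed $B_j$ turns any estimator into one of constant risk. Hence the minimax risks equal the Bayes risks under the Haar prior, which we use from now on.

Let $M(\gamma)=\E[Z_1\mid\sqrt\gamma Z_1+W_1]$, and define
\[
g(\gamma)=\frac1d\E\fn{M(\gamma)}^2,\qquad r(\gamma)=2-\frac2d\,\E\max_{B\in\G}\ip B{M(\gamma)} .
\]
Irreducibility gives $g(0)=0$. We have $g(\gamma)\to1$ as $\gamma\to\infty$, and $0<g'\le d$ by Lemma \ref{lem:gauss}. Put $f(\gamma)=\psi_1(\gamma I_d)/d=\int_0^\gamma g$. Its convex conjugate is $f^*(x)=\int_0^xg^{-1}\ge x^2/(2d)$.

When every $h_j$ is a multiple of $I_d$, the model is also invariant under $(Z_j,U_j)_j\mapsto(Z_jB,U_jB)_j$ for $B\in\G$. The symmetric matrix $Q_j(u)$ then commutes with $\G$, so $Q_j(u)=q_j(u)I_d$. Also $\psi_1^*(xI_d)=df^*(x)$, because $\psi_1$ is convex and invariant under conjugation by $\G$. For scalar $h_j$, the two assertions of Theorem \ref{thm:key} therefore give
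\begin{equation}\label{eq:scalar}
\frac{F(S,h)}d=\max_{x\in[0,1]^n}\Big\{\frac12x^\T Sx+h^\T x-\sum_jf^*(x_j)\Big\}+O(\kappa n).
\end{equation}
Define
\[
\phi_t(x)=\frac t2x^\T Sx-\sum_jf^*(x_j),\qquad V(t)=\max_{x\in[0,1]^n}\phi_t(x).
\]
Let $q$ be any maximizer of $\phi_1$ and let $\gamma=Sq$. Optimizing one coordinate at a time shows that $q_j=g(\gamma_j)$.

The risk jumps at a first-order transition, so we exclude these by the condition
\begin{equation}\label{eq:C}
\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\frac{V(1+\varepsilon)+V(1-\varepsilon)-2V(1)}{n\varepsilon}=0 .
\end{equation}
This condition is generic. If $D_{\max}=O(\sigma^2)$, then $V/n$ converges along subsequences to a convex function. Along such a subsequence, (\ref{eq:C}) fails for at most countably many constant rescalings of $\sigma$. Section \ref{sec:phase} shows that it never fails for phases.

\subsection{Prediction}

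\begin{thm}\label{thm:pred}
Assume $\sigma\to\infty$, $D_{\max}=O(\sigma^2)$ and (\ref{eq:C}). Then
\[
\inf_{\wh\Theta}\sup_{Z\in\G^n}\E_ZL(\wh\Theta,Z)=\sum_{\{j,k\}\in E}(1-q_jq_k)+o(n\sigma^2).
\]
\end{thm}

\begin{proof}
By Lemma \ref{lem:gauss}, the function $F_0(t)=F(tS,0)/d$ is convex and the Bayes risk is $|E|-\sigma^2F_0'(1)$. By (\ref{eq:scalar}),
\begin{equation}\label{eq:FV}
F_0(t)=V(t)+o(n)\qquad\text{for each fixed }t>0.
\end{equation}
Hence, up to $o(n)$, both $F_0'(1)$ and $\frac12q^\T Sq$ lie between $(V(1)-V(1-\varepsilon))/\varepsilon$ and $(V(1+\varepsilon)-V(1))/\varepsilon$. Condition (\ref{eq:C}) gives $F_0'(1)=\frac12q^\T Sq+o(n)$.
\end{proof}

\subsection{Estimation}

We now allow side information $U_j=\sqrt h\,Z_j+W_j$ of a common strength $h\ge0$. The case $h=0$ is the original problem.

\begin{thm}\label{thm:est}
Assume $\sigma\to\infty$, $D_{\max}=O(\sigma^2)$, (\ref{eq:C}) and $h\to0$. Then
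\[
\inf_{\wh Z}\sup_{Z\in\G^n}\E_Z\ell(\wh Z,Z)\ge\sum_jr(\gamma_j)-o(n).
\]
The left side equals $\sum_jr(\gamma_j)+o(n)$ if either $h\ge\min(\sigma,n)^{-1/6}$ or (\ref{eq:cut}) holds.
\end{thm}

The proof uses two lemmas. The first says that the maximizer of $\phi_1$ is stable. The second says that vertex $j$ behaves as if it were observed through a single Gaussian channel of strength $\gamma_j$.

\begin{lemma}\label{lem:stab}
Assume (\ref{eq:C}). If $\phi_1(x)\ge V(1)-o(n)$, then $\|x-q\|_1=o(n)$.
\end{lemma}

\begin{lemma}\label{lem:cavity}
Assume $\sigma\to\infty$, $D_{\max}=O(\sigma^2)$, (\ref{eq:C}) and $h\to0$. Let $\kappa=\min(\sigma,n)^{-1/6}$, and let $u$ be uniform on $[0,\kappa]$ and independent of the signal and noise. Put $U_j=\sqrt{h+u}\,Z_j+W_j$ and $M_j=\E[Z_j\mid Y,U,u]$. Then
\begin{gather}
\sum_j\E\Big\|\sum_ks_{jk}M_k^\T M_k-\gamma_jI_d\Big\|_{\rm F}=o(n),\label{eq:c1}\\
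\sum_{j<k}s_{jk}\,\E\fn{M_jM_k^\T-\E[Z_jZ_k^\T\mid Y]}=o(n).\label{eq:c2}
\end{gather}
Moreover, for every Lipschitz function $\varphi$,
\begin{equation}\label{eq:c3}
\frac1n\sum_j\big(\varphi(M_j)-\E\varphi(M(\gamma_j))\big)\to0\quad\text{in }L^2.
\end{equation}
\end{lemma}

As an example, suppose the graphs are nearly regular, in the sense that $\sum_j|\lambda_j-\lambda|=o(n)$ for a constant $\lambda$. Then $V(t)/n$ converges to $\max_{x\in[0,1]}\{t\lambda x^2/2-f^*(x)\}$. For all but countably many $\lambda$, condition (\ref{eq:C}) holds and the scalar maximizer $q_\lambda$ at $t=1$ is unique. Lemma \ref{lem:stab} then gives $\sum_jr(\gamma_j)=n\,r(\lambda q_\lambda)+o(n)$. So all such graphs with $\sigma\to\infty$, $D_{\max}=O(\sigma^2)$ and (\ref{eq:cut}) have the same limiting minimax risk per vertex as the complete graph.

\section{Minimax Risk of Phase Synchronization}\label{sec:phase}

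The model (\ref{eq:model}) is the case $\G=SO(2)$. Indeed, the projection of $Z_jZ_k^\T+\sigma W_{jk}$ on the span of $SO(2)$ is a sufficient statistic, and it has the law (\ref{eq:model}) once this span is identified with $\mathbb C$. The losses agree, and $g$ and $r$ are given by (\ref{eq:gr}). Write $e(\gamma)=1-g(\gamma)$.

\begin{lemma}\label{lem:g}
The ratio $g(\gamma)/\gamma$ is strictly decreasing and tends to $1$ as $\gamma\downarrow0$. Also $e(\gamma)\le1/(1+\gamma)$, and $\gamma e(\gamma)\to1/2$ as $\gamma\to\infty$.
\end{lemma}

The monotonicity amounts to uniqueness of the positive fixed point on the complete graph, which was obtained in \cite{ywf}. We include a short proof. It has the following consequences for general graphs.

\begin{lemma}\label{lem:conc}
Let $S$ be any symmetric matrix with nonnegative entries and zero diagonal. Then $\phi_1$ has a unique maximizer $q$. It is the largest solution of $q=g(Sq)$, and $q=0$ if and only if $\op S\le1$. With $\xi_j=1-q_j$,
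\begin{equation}\label{eq:perron}
x^\T S\xi\le\sqrt{n\|x\|_1}\quad\text{whenever }0\le x\le\xi,\qquad\qquad\sum_j\lambda_j\xi_j\le2n .
\end{equation}
Every sequence of such matrices satisfies (\ref{eq:C}).
\end{lemma}

\begin{lemma}\label{lem:unb}
If $\sigma$ is bounded away from zero and $\sigma^2+D_{\min}\to\infty$, then (\ref{eq:FV}) holds, with no upper bound on the degrees.
\end{lemma}

Part (b) of Theorem \ref{thm:main} follows from Theorem \ref{thm:est} and Lemma \ref{lem:conc}. Part (a) follows from Lemmas \ref{lem:conc} and \ref{lem:unb}, because the proof of Theorem \ref{thm:pred} needs only (\ref{eq:C}) and (\ref{eq:FV}).

To evaluate the formula at high signal-to-noise ratio, use $\lambda_j=\gamma_j+(S\xi)_j$ to write
\begin{equation}\label{eq:K}
\sum_{j<k}s_{jk}(1-q_jq_k)=\sum_j\lambda_j\xi_j-\frac12\xi^\T S\xi=\sum_j\gamma_je(\gamma_j)+\frac12\xi^\T S\xi .
\end{equation}
If $\min_j\lambda_j\to\infty$, then (\ref{eq:perron}) gives $\|\xi\|_1=o(n)$ and $\xi^\T S\xi=o(n)$. By Lemma \ref{lem:g}, the quantity (\ref{eq:K}) is then $n/2+o(n)$, as stated in the introduction.

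\section{Proofs}\label{sec:proof}

Section \ref{sec:aux} recalls facts about Gaussian channels. Sections \ref{sec:pdec} and \ref{sec:pkey} prove the results of Section \ref{sec:key}. Sections \ref{sec:pcav} and \ref{sec:pest} treat estimation, and the last two subsections treat phases. Unless stated otherwise, $C$ denotes a constant that depends only on $d$ and on an upper bound $\Lambda\ge1$ for the row sums.

\subsection{An Auxiliary Lemma}\label{sec:aux}

\begin{lemma}[\cite{gsv,pp,rpd}]\label{lem:gauss}
Let $\zeta$ be a bounded random vector, observed through $K\zeta+w$ with $w$ an independent standard Gaussian vector. Let $m$ and $\Omega$ be the posterior mean and covariance. The experiment depends on $K$ only through $\Gamma=K^\T K$. Twice its divergence from pure noise is a twice continuously differentiable function of $\Gamma\succeq0$. Its gradient is $\E mm^\T$, and its second derivative in symmetric directions $B,B'$ is $\E\Tr(B\Omega B'\Omega)$.
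\end{lemma}

In (\ref{eq:gen}), let $\zeta$ list all $X_jX_k^\T$ and all $X_j$. Then $\Gamma$ is linear in $(S,h)$. Hence $F$ is jointly convex and nondecreasing, with
\[
\partial_{s_{jk}}F=\E\fn{\E[X_jX_k^\T\mid Y,U]}^2,\qquad\nabla_{h_j}F=\E M_j^\T M_j .
\]
These derivatives are nondecreasing in $h$ for the order $\preceq$, and
\begin{equation}\label{eq:sum}
\frac{d}{du}\Tr Q_k(u)=\sum_l\E\fn{\Cov(X_k,X_l\mid Y,U)}^2 .
\end{equation}
Since $0\le\Tr Q_k\le d$, it follows that
\begin{equation}\label{eq:cov}
\frac1\kappa\int_0^\kappa\E\fn{\Cov(X\mid Y,U)}^2\,du\le\frac{dn}\kappa .
\end{equation}

\subsection{Proof of Lemma \ref{lem:dec}}\label{sec:pdec}

By the Cauchy--Schwarz inequality, $\Delta_1(u)\le C\fn S\,\E\fn{\Cov(X\mid Y,U)}$. By (\ref{eq:cov}), its average is at most $Cn\sqrt{\eta/\kappa}\le C\kappa n$. Next, $\fn{M_jM_k^\T}^2=\ip{R_j}{R_k}$ and $\op{R_j-Q_j}\le1$, so
\[
\Delta_3\le C\Delta_1+\tfrac12\big|\E\ip{R-Q}{S(R-Q)}\big|\le C\Delta_1+\tfrac12\Delta_2 .
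\]
It remains to bound $\Delta_2$. Put $\varepsilon=\kappa^2$ and $a(u)=n^{-1}\sum_j\Tr Q_j(u)$. Fix $u$, and write $\D=(Y,U)$ and $Q=Q(u)$.

\paragraph{Step 1: Domination by a free energy increment.} Fix a deterministic tuple $0\preceq v\preceq\varepsilon I$. Let $U_j'=X_jv_j^{1/2}+W_j'$ be further observations with independent noise. Let $F_\D(v)$ be twice the divergence from pure noise of the conditional law of $U'$ given $\D$. Apply Lemma \ref{lem:gauss} conditionally on $\D$. It shows that $F_\D$ is convex, vanishes at $0$, and has gradient $R$ there. Thus
\begin{equation}\label{eq:dom}
\ip vR\le F_\D(v).
\end{equation}
By the chain rule for divergence, the convexity of $F$ and the monotonicity of its gradient,
\begin{equation}\label{eq:mean}
\begin{split}
\E F_\D(v)&=F(tS,h+uI+v)-F(tS,h+uI)\\
&\le\ip v{Q(u+\varepsilon)}\le\ip vQ+\varepsilon n\,(a(u+\varepsilon)-a(u)).
\end{split}
\end{equation}

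\paragraph{Step 2: Concentration, uniformly in $h$.} Let $\mathcal L_v(x)$ be the likelihood ratio of $(Y,U')$ at the parameter $x$ with respect to pure noise. Let
\[
N_v=\log\int\mathcal L_v(x)\prod_j\pi_j(dx_j\mid U_j),
\]
where $\pi_j(\cdot\mid U_j)$ is the law of $X_j$ given $U_j$. Then $F_\D(v)=2\,\E[N_v\mid\D]-2N_0$.

Given $(X,U)$, the variable $N_v$ is a $C\sqrt n$-Lipschitz function of the Gaussian noise in $(Y,U')$. Now delete from $\mathcal L_v$ the factors that involve $x_j$. By Jensen's inequality, used once in each direction, this changes $\E[N_v\mid X,U]$ by at most $2d(\lambda_j+\varepsilon)$. After the deletion, the expression does not depend on $(X_j,U_j)$. So $\E[N_v\mid X,U]$ has differences bounded by $C$ in the independent pairs $(X_j,U_j)$. Gaussian concentration and the bounded differences inequality yield
\[
\E\exp\big(\theta(N_v-\E N_v)\big)\le\exp(Cn\theta^2),\qquad\theta\in\mathbb R .
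\]
By Jensen's inequality the same holds for $\E[N_v\mid\D]$. With a larger $C$, it therefore holds for $F_\D(v)$. Together with (\ref{eq:dom}) and (\ref{eq:mean}), this gives, for any finite family $\mathcal V$ of such tuples,
\[
\E\max_{v\in\mathcal V}\ip v{R-Q}\le\varepsilon n\,(a(u+\varepsilon)-a(u))+C\sqrt{n\log|\mathcal V|}.
\]
Any tuple $-\Lambda I\preceq w\preceq\Lambda I$ can be written as $(2\Lambda/\varepsilon)v-\Lambda I$ with $0\preceq v\preceq\varepsilon I$, and $\E\ip I{R-Q}=0$. So for any finite family $\mathcal N$ of such $w$,
\begin{equation}\label{eq:max}
\E\max_{w\in\mathcal N}\ip w{R-Q}\le Cn\,(a(u+\varepsilon)-a(u))+C\varepsilon^{-1}\sqrt{n\log|\mathcal N|}.
\end{equation}

\paragraph{Step 3: Covering.} Let $\mathcal W=\{SB:-I\preceq B\preceq I\}$. Its elements lie between $-\Lambda I$ and $\Lambda I$. By duality of norms, $\Delta_2(u)=\E\sup_{w\in\mathcal W}\ip w{R-Q}$.

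At most $\fn S^2/\varepsilon^2\le\Lambda\kappa^8n$ eigenvalues of $S$ exceed $\varepsilon$ in absolute value. The other eigenvalues contribute at most $\varepsilon\sqrt{dn}$ to $SB$ in Euclidean norm. The contribution of the large ones lies in a ball of radius $\Lambda\sqrt{dn}$ and dimension at most $d^2\Lambda\kappa^8n$. Therefore $\mathcal W$ has a $C\varepsilon\sqrt n$-net $\mathcal N\subset\mathcal W$ with
\[
\log|\mathcal N|\le C\kappa^8n\log(3\Lambda/\varepsilon)\le C\kappa^6n .
\]
The Euclidean norm of $R-Q$ is at most $\sqrt{dn}$, so (\ref{eq:max}) gives
\[
\Delta_2(u)\le Cn\big(a(u+\varepsilon)-a(u)+\kappa+\varepsilon\big).
\]
The function $a$ is nondecreasing with values in $[0,d]$. Hence the average of $a(u+\varepsilon)-a(u)$ over $[0,\kappa]$ is at most $d\varepsilon/\kappa=d\kappa$. \qed

\subsection{Proof of Theorem \ref{thm:key}}\label{sec:pkey}

In this proof we write $F(t,y)$ for $F(tS,y)$. Note that $F(0,y)=\sum_j\psi_j(y_j)$.

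\paragraph{Step 1: Upper bound.} Fix $u\in[0,\kappa]$ and let $Q=Q(u)$. The convex function $F$ lies above its tangent plane at $(1,h+uI)$. So for all $y\succeq0$,
\[
\sum_j\psi_j(y_j)\ge F(1,h+uI)-\partial_tF(1,h+uI)+\ip Q{y-h-uI}.
\]
We have $\partial_tF(1,h+uI)\le H(Q)+\Delta_3(u)$. Optimizing over $y$ gives
\[
F(1,h)\le F(1,h+uI)\le\Phi(Q(u))+\Delta_3(u)+d\kappa n .
\]
By Lemma \ref{lem:dec},
\begin{equation}\label{eq:up}
F(1,h)\le\frac1\kappa\int_0^\kappa\Phi(Q(u))\,du+C\kappa n .
\end{equation}

\paragraph{Step 2: A differential inequality valid at every point.} Define
\[
\wt F(t,y)=\frac1\kappa\int_0^\kappa F(t,y+uI)\,du .
\]
Fix $(t,y)$ and write $Q^u=\nabla_yF(t,y+uI)$, so that $\nabla_y\wt F$ is the average of $Q^u$. Since $H$ is a quadratic form,
\[
\frac1\kappa\int_0^\kappa H(Q^u)\,du-H(\nabla_y\wt F)=\frac1{\kappa^2}\iint_{0\le u'\le u\le\kappa}H(Q^u-Q^{u'})\,du'\,du .
\]
The right side is nonnegative, because $Q^u-Q^{u'}\succeq0$ and $s_{jk}\ge0$. Lemma \ref{lem:dec} now gives
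\begin{equation}\label{eq:super}
\partial_t\wt F\ge H(\nabla_y\wt F)-C_1\kappa n\qquad\text{for all }t\in[0,1],\ y\succeq0 .
\end{equation}

\paragraph{Step 3: Lower bound.} Fix $0\preceq P\preceq I$ with $\sum_j\psi_j^*(P_j)<\infty$, and fix $\alpha\in(0,1)$. Put $b=H(P)-C_1\kappa n-2\alpha d\Lambda n$ and
\[
\Xi(t,y)=\wt F(t,y)-\ip{P-\alpha I}y-tb .
\]
Since $\wt F(t,y)\ge\sum_j\psi_j(y_j)$,
\begin{equation}\label{eq:coer}
\Xi(t,y)\ge\alpha\sum_j\Tr y_j-\sum_j\psi_j^*(P_j)-tb .
\end{equation}
So $\Xi$ attains its minimum over $t\in[0,1]$ and $y\succeq0$. At a minimizer, variations of $y$ in positive semidefinite directions give $\nabla_y\wt F+\alpha I\succeq P$. The form $H$ is monotone on positive semidefinite tuples. Therefore
\[
H(P)\le H(\nabla_y\wt F+\alpha I)\le H(\nabla_y\wt F)+\tfrac32\alpha d\Lambda n .
\]
By (\ref{eq:super}), $\partial_t\Xi>0$ at the minimizer, which forces $t=0$. Then (\ref{eq:coer}) gives $\Xi(1,h)\ge-\sum_j\psi_j^*(P_j)$. Letting $\alpha\downarrow0$, we obtain
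\[
F(1,h)\ge\wt F(1,h)-d\kappa n\ge\Phi(P)-C\kappa n .
\]
Take the supremum over $P$. Together with (\ref{eq:up}), this proves both assertions. \qed

\subsection{Proofs of Lemma \ref{lem:stab} and Lemma \ref{lem:cavity}}\label{sec:pcav}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
Call $x$ a near-maximizer if $\phi_1(x)\ge V(1)-o(n)$. We have $V(1\pm\varepsilon)\ge\phi_1(x)\pm\frac\varepsilon2x^\T Sx$. By (\ref{eq:C}), every near-maximizer therefore satisfies $x^\T Sx=q^\T Sq+o(n)$.

Let $x^+$ and $x^-$ be the coordinatewise maximum and minimum of $x$ and $q$. Since $s_{jk}\ge0$, we have $\phi_1(x^+)+\phi_1(x^-)\ge\phi_1(x)+\phi_1(q)$. So both are near-maximizers, and
\[
(x^+-x^-)^\T Sx^+\le(x^+)^\T Sx^+-(x^-)^\T Sx^-=o(n).
\]
Fix $\tau>0$ and let $T=\{j:(Sx^+)_j\le\tau\}$. The last display gives $\sum_{j\notin T}|x_j-q_j|=o(n)$. Setting $x^+$ to zero on $T$ increases $\phi_1$ by at least $\sum_{j\in T}(x_j^+)^2/(2d)-\tau n$, and this increase is at most $o(n)$. Thus $\sum_{j\in T}|x_j-q_j|\le n\sqrt{2d\tau}+o(n)$. Let $\tau\downarrow0$.
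\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cavity}]
Put $\eta=\kappa^{12}$, so that $\max s_{jk}\le\eta$. The second assertion of Theorem \ref{thm:key} and $h\to0$ give $\E\phi_1(q(u))\ge V(1)-o(n)$. By Markov's inequality and Lemma \ref{lem:stab}, $\E\|q(u)-q\|_1=o(n)$. The bound on $\Delta_2$ now gives (\ref{eq:c1}).

By the bound on $\Delta_3$ and the proof of Theorem \ref{thm:pred}, the two sums
\[
\sum_{j<k}s_{jk}\,\E\fn{\E[Z_jZ_k^\T\mid Y,U,u]}^2\qquad\text{and}\qquad\sum_{j<k}s_{jk}\,\E\fn{\E[Z_jZ_k^\T\mid Y]}^2
\]
both equal $\frac d2q^\T Sq+o(n)$. Their difference is the weighted mean squared distance between the two conditional expectations. The Cauchy--Schwarz inequality and the bound on $\Delta_1$ give (\ref{eq:c2}).

To prove (\ref{eq:c3}), fix $j$. Let $\D^j$ consist of $u$ and all observations that do not involve $Z_j$. For $k\ne j$ put $M_k^j=\E[Z_k\mid\D^j]$, and let $\beta_k(u)\in[0,d]$ be the mean of $\fn{M_k^j}^2$ when the side information has strength $h+u$. If $Z_j$ is revealed, each edge at $j$ becomes side information of strength at most $\eta$ on its other endpoint. Hence
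\begin{equation}\label{eq:loo}
\E\fn{M_k-M_k^j}^2=\E\fn{M_k}^2-\E\fn{M_k^j}^2\le\E[\beta_k(u+\eta)-\beta_k(u)]\le d\eta/\kappa .
\end{equation}
Applying (\ref{eq:sum}) to the model without $j$ and averaging over $u$ gives
\begin{equation}\label{eq:loccov}
\sum_{k,l}s_{jk}s_{jl}\,\E\fn{\Cov(Z_k,Z_l\mid\D^j)}^2\le d\Lambda\eta/\kappa .
\end{equation}
Both bounds tend to zero, uniformly in the indices.

Consider the modified experiment in which each observation $\sqrt{s_{jk}}Z_jZ_k^\T+W_{jk}$ at $j$ is replaced by $\sqrt{s_{jk}}Z_j(M_k^j)^\T+W_{jk}$. For $k<j$ we first transpose the observation. Given $(\D^j,Z_j)$, the $\chi^2$-divergence of the true law from the modified law is
\[
\E\Big[\exp\Big(\sum_ks_{jk}\ip{Z_k-M_k^j}{Z_k'-M_k^j}\Big)\,\Big|\,\D^j\Big]-1,
\]
where $Z'$ is a conditionally independent copy of $Z$ given $\D^j$. The exponent is bounded by $4d\Lambda$ and has conditional mean zero. Its second moment is the left side of (\ref{eq:loccov}). So the two joint laws of $Z_j$ and the data are at total variation distance $o(1)$. Consequently the two posterior means of $Z_j$ differ by $o(1)$ in $L^1$.

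Define $\Psi(K)=\int_\G B\exp\ip KB\,dB\big/\int_\G\exp\ip KB\,dB$, so that $M(\gamma)=\Psi(\gamma Z_1+\sqrt\gamma W_1)$. In the modified experiment, and given $\D^j$, the posterior mean of $Z_j$ has the law of
\[
\Psi(Z_j\Gamma_j+W_j\Gamma_j^{1/2}),\qquad\Gamma_j=(h+u)I_d+\sum_ks_{jk}(M_k^j)^\T M_k^j .
\]
The map $\Psi$ is Lipschitz, and $\sum_j\E\fn{\Gamma_j-\gamma_jI_d}=o(n)$ by (\ref{eq:c1}) and (\ref{eq:loo}). With $c_j=\E\varphi(M(\gamma_j))$, we obtain
\[
\sum_j\E\big|\E[\varphi(M_j)\mid\D^j]-c_j\big|=o(n).
\]
Finally, expand the second moment in (\ref{eq:c3}). In each term $\E(\varphi(M_j)-c_j)(\varphi(M_k)-c_k)$ with $k\ne j$, replace $M_k$ by $M_k^j$ using (\ref{eq:loo}), and then condition on $\D^j$. The sum of all terms is $o(n^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:est}}\label{sec:pest}

Let $\varphi(M)=\max_{B\in\G}\ip BM$. In the setting of Lemma \ref{lem:cavity}, (\ref{eq:c3}) gives
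\begin{equation}\label{eq:oracle}
2n-\frac2d\sum_j\E\varphi(M_j)=\sum_jr(\gamma_j)+o(n).
\end{equation}

\paragraph{Step 1: Lower bound.} Raising the side information from $h$ to $h+u$ can only decrease the Bayes risk. For any estimator,
\begin{align*}
\ell(\wh Z,Z)&=2n-\frac2d\max_{B\in\G}\sum_j\ip{\wh Z_jB}{Z_j}\\
&\ge2n-\frac2d\sum_j\varphi(M_j)-2\Big\|\sum_j\wh Z_j^\T(Z_j-M_j)\Big\|_{\rm F}.
\end{align*}
The last norm has second moment at most $d^2n\,\E\op{\Cov(Z\mid Y,U,u)}$. By (\ref{eq:cov}), this is at most $Cn\sqrt{n/\kappa}=o(n^2)$. The lower bound follows from (\ref{eq:oracle}).

\paragraph{Step 2: Upper bound with side information.} From now on we use Lemma \ref{lem:cavity} with $0$ in place of $h$, so that $U$ has strength $u$. If the available side information has strength at least $\kappa$, we can produce $U$ from it by adding noise. Choose $\wh Z_j\in\G$ to maximize $\ip{\wh Z_j}{M_j}$. Taking $B=I_d$ in the loss bounds the risk by (\ref{eq:oracle}).

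\paragraph{Step 3: A dichotomy.} Assume (\ref{eq:cut}). By passing to subsequences, we may assume that the empirical distribution of the $q_j$ converges to some $\mu$. If $\mu(\{0\})=1$, then $\sum_jr(\gamma_j)=2n-o(n)$, and a random guess has risk at most $2n$.

Suppose $0<\mu(\{0\})<1$. Choose $\tau_n\downarrow0$ so slowly that $T=\{j:q_j\le\tau_n\}$ satisfies $|T|/n\to\mu(\{0\})$. For fixed $\tau>0$,
\[
\sum_{j\in T,\,k\notin T}s_{jk}\le\frac{n\,g^{-1}(\tau_n)}\tau+\Lambda\,|\{k:\tau_n<q_k\le\tau\}|\le n\Lambda\mu((0,\tau])+o(n).
\]
For small $\tau$ this contradicts (\ref{eq:cut}). It remains to treat $\mu(\{0\})=0$.

\paragraph{Step 4: Simulated side information.} Draw $u$, draw $Z'$ from the posterior given $Y$, and let $U_j'=\sqrt u\,Z_j'+W_j'$ with fresh noise. Compute $M_j'$ from $(Y,U',u)$ by the same rule that gives $M_j$ from $(Y,U,u)$. Our estimator $\wh Z_j\in\G$ maximizes $\ip{\wh Z_j}{M_j'}$. It uses only $Y$; the variables $U$ and $M$ appear only in the analysis. Since $(Y,U',u)$ and $(Y,U,u)$ have the same law, (\ref{eq:c1})--(\ref{eq:oracle}) also hold for $M'$.

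Choose an ordered pair $(J,K)$ with probability proportional to $s_{JK}$, independently of everything else. By (\ref{eq:cut}), $\sum_j\lambda_j$ is of order $n$. Also $\gamma_j\le\lambda_j\le\Lambda$ and $\mu(\{0\})=0$. Hence the common law of $J$ and $K$ and the uniform law on $[n]$ are mutually contiguous, and $1/\gamma_J$ is tight.

The function $\det\Psi$ is real analytic, and $\Psi(tI_d)\to I_d$ as $t\to\infty$. So for $\gamma>0$, the matrix $M(\gamma)$ is almost surely invertible and has $I_d$ in its support. By (\ref{eq:c3}), $M_J$ and $M_K$ are invertible with probability tending to one, and their inverses are tight.

Put $O_j=\gamma_j^{-1}\sum_ks_{jk}M_k^\T M_k'$ when $\gamma_j>0$, and $O_j=I_d$ otherwise. All limits below are in probability. By (\ref{eq:c1}) and the Cauchy--Schwarz inequality, $\op{O_J}\le1+o(1)$. By (\ref{eq:c2}), applied to both $M$ and $M'$,
\begin{equation}\label{eq:agree}
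\sum_{j,k}s_{jk}\,\E\fn{M_jM_k^\T-M_j'M_k'^{\T}}=o(n).
\end{equation}
Multiply the difference in (\ref{eq:agree}) on the right by $s_{jk}M_k'$, sum over $k$, and use (\ref{eq:c1}) for $M'$. This gives
\begin{equation}\label{eq:MO}
M_JO_J-M_J'\to0 .
\end{equation}
Substituting (\ref{eq:MO}) for $J$ and for $K$ in (\ref{eq:agree}) yields $M_J(O_JO_K^\T-I_d)M_K^\T\to0$. Hence $\ip{O_J}{O_K}\to d$. In view of the bound on the operator norms, $O_J-O_K\to0$ and all singular values of $O_J$ tend to $1$. We may thus replace each $O_j$ by a nearest orthogonal matrix. Then (\ref{eq:MO}) still holds, and $\sum_{j<k}s_{jk}\E\fn{O_j-O_k}=o(n)$.

\paragraph{Step 5: Global alignment.} For $x\in[-1,1]^n$ with median $m$, integrating (\ref{eq:cut}) over the level sets of $x$ gives
\[
c\sum_j|x_j-m|\le\sum_{j<k}s_{jk}|x_j-x_k|+o(n).
\]
Apply this to each entry of $O_j$, and let $B$ be an orthogonal matrix nearest to the matrix of medians. Then $B$ is a function of $(Y,U,U',u)$, and by (\ref{eq:MO}),
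\begin{equation}\label{eq:align}
\sum_j\E\fn{M_jB-M_j'}=o(n).
\end{equation}

We next check that $B$ is close to $\G$. Fix $\varepsilon>0$. By (\ref{eq:c3}), with probability tending to one, a fixed positive fraction of the vertices satisfy $\fn{M_j-I_d}\le\varepsilon$. By (\ref{eq:align}), with probability tending to one, some such vertex satisfies $\fn{M_j'-B}\le2\varepsilon$. Since $M_j'$ lies in the convex hull of $\G$, we get $\varphi(B)\ge\ip{M_j'}B\ge d-2\varepsilon\sqrt d$. The squared distance from $B$ to $\G$ is $2d-2\varphi(B)$, so it tends to zero. We may therefore take $B\in\G$ in (\ref{eq:align}).

Given $(Y,U,u)$, the variable $U'$ is independent of $Z$. So $\E[Z_j\mid Y,U,U',u]=M_j$, and
\[
\E\ell(\wh Z,Z)\le2n-\frac2d\sum_j\E\ip{\wh Z_jB^\T}{M_j}=2n-\frac2d\sum_j\E\varphi(M_j')+o(n).
\]
By (\ref{eq:oracle}), this equals $\sum_jr(\gamma_j)+o(n)$. \qed

\subsection{Proofs of Lemma \ref{lem:g} and Lemma \ref{lem:conc}}

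\begin{proof}[Proof of Lemma \ref{lem:g}]
The best linear estimator gives $e(\gamma)\le1/(1+\gamma)$, which is equivalent to $e(\gamma)\le g(\gamma)/\gamma$. The limit of $\gamma e(\gamma)$ follows from (\ref{eq:gr}) and the expansion $\rho_1(x)=1-\frac1{2x}+O(x^{-2})$.

Evaluate $\rho_1$ and $\rho_2$ at $2|\gamma+\sqrt\gamma w|$. The posterior variance of $z$ is $v=1-\rho_1^2$. If $m$ is the posterior mean, the posterior mean of $(z-m)^2$ has modulus $v'=|\rho_1^2-\rho_2|\le v$. Lemma \ref{lem:gauss} gives $g'=\E[v^2+v'^2]$, and in particular $g'(0)=1$. For a positive argument, the Tur\'an inequality for modified Bessel functions \cite{tn} states that $0<\rho_2\le\rho_1^2$. Thus $v'<\rho_1^2$, and $v^2+v'^2<v^2+v\rho_1^2=v$. So $g'(\gamma)<e(\gamma)\le g(\gamma)/\gamma$ for $\gamma>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
Use the variables $y_j=x_j^2$. The function $\sqrt{y_jy_k}$ is concave. The function $\chi(y)=f^*(\sqrt y)$ has derivative $g^{-1}(\sqrt y)/(2\sqrt y)$, which is strictly increasing by Lemma \ref{lem:g}. So $\phi_1$ is strictly concave in $y$, and its maximizer is unique.

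On a connected component of $S$, a solution of $q=g(Sq)$ is either zero or everywhere positive. A positive solution is a critical point, and hence is the maximizer on that component. So the maximizer is the largest solution. A positive solution satisfies $q<Sq$, so the component has operator norm greater than $1$. Conversely, if that norm exceeds $1$, a small multiple of the Perron vector is better than zero, since $f^*(x)=(1+o(1))x^2/2$ as $x\downarrow0$.

The matrix $\operatorname{diag}(\xi)S$ has spectral radius at most $1$. On a component with $q>0$ this follows from $\xi_j(Sq)_j\le q_j$, and on a component with $q=0$ it was just shown. So the similar symmetric matrix $\operatorname{diag}(\xi)^{1/2}S\operatorname{diag}(\xi)^{1/2}$ has operator norm at most $1$. For $0\le x\le\xi$ this gives
\[
x^\T S\xi\le\Big(\sum_jx_j^2/\xi_j\Big)^{1/2}\Big(\sum_j\xi_j\Big)^{1/2}\le\sqrt{n\|x\|_1}.
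\]
Hence $\sum_j\lambda_j\xi_j=\sum_j\gamma_je(\gamma_j)+\xi^\T S\xi\le2n$. This proves (\ref{eq:perron}).

It remains to prove (\ref{eq:C}). For $t\in[\frac12,2]$, let $q^t$ maximize $\phi_t$, and put $\xi^t=1-q^t$ and $\mathcal K(t)=\sum_{j<k}s_{jk}(1-q_j^tq_k^t)$. As the largest solution of $q=g(tSq)$, the vector $q^t$ is nondecreasing in $t$. By (\ref{eq:perron}) and (\ref{eq:K}) for $tS$, we have $0\le\mathcal K(t)\le4n$. Optimality of $q^t$ for $\phi_t$ gives
\[
\phi_1(q^1)-\phi_1(q^t)\le(t-1)(\mathcal K(1)-\mathcal K(t))\le4n|t-1|.
\]
Compare $q^1$ with the midpoint of $q^1$ and $q^t$ in the $y$ variables. By concavity of the interaction term,
\[
\sum_j\Big(\frac{\chi(y_j^1)+\chi(y_j^t)}2-\chi\Big(\frac{y_j^1+y_j^t}2\Big)\Big)\le2n|t-1| .
\]
Each summand is nonnegative. Since $\chi'$ is continuous and strictly increasing, a summand with $|y_j^1-y_j^t|\ge\varepsilon$ is at least a positive number depending only on $\varepsilon$. So $\|q^t-q^1\|_1/n\to0$ as $t\to1$, uniformly in $n$ and $S$.

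By (\ref{eq:K}) for $tS$,
\[
t\,\mathcal K(t)=\sum_j(1-q_j^t)g^{-1}(q_j^t)+\frac t2(\xi^t)^\T S\xi^t .
\]
The function $(1-x)g^{-1}(x)$ is bounded and uniformly continuous on $[0,1)$ by Lemma \ref{lem:g}. For $t\le t'$, (\ref{eq:perron}) gives $(\xi^t)^\T S\xi^t\le2n$ and
\[
0\le(\xi^t)^\T S\xi^t-(\xi^{t'})^\T S\xi^{t'}\le2(\xi^t-\xi^{t'})^\T S\xi^t\le4\sqrt{n\|q^{t'}-q^t\|_1}.
\]
Thus $\mathcal K/n$ is continuous at $t=1$, uniformly in $n$ and $S$. This proves (\ref{eq:C}), because
\[
V(1+\varepsilon)+V(1-\varepsilon)-2V(1)\le\varepsilon\big(\mathcal K(1-\varepsilon)-\mathcal K(1+\varepsilon)\big).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:unb}}

The assumptions are invariant under constant rescalings of $\sigma$, so we take $t=1$. Let $s_0\ge1$ be an upper bound for $\sigma^{-2}$. In this proof, $C$ depends only on $s_0$.

\paragraph{Step 1: Subtracting the leading term.} Let $\iota(\gamma)=\gamma-f(\gamma)$ be the mutual information of the scalar channel. Then $\iota'=e$ and $\iota(\gamma)\le\log(1+\gamma)$. The function
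\[
b_j(x)=\lambda_jx+f^*(1-x)-\iota(\lambda_j)
\]
is nonnegative and vanishes at $x=e(\lambda_j)$. For $T\subset[n]$, define
\begin{align*}
G_T(S)&=\sum_{j\in T}\iota(\lambda_j)-\MI(z_T;Y\mid z_{T^c}),\\
\bar G_T(S)&=\max_{x\in[0,1]^T}\Big\{\sum_{j<k\text{ in }T}s_{jk}x_jx_k-\sum_{j\in T}b_j(x_j)\Big\}.
\end{align*}
We omit the subscript when $T=[n]$. By (\ref{eq:MI}) and the substitution $x\mapsto1-x$, the claim is that $G(S)=\bar G(S)+o(n)$. We use three facts, each valid for any profile.

First, given $z_{T^c}$, the edges leaving $T$ are side information of strength $h_j=\sum_{k\notin T}s_{jk}$. So (\ref{eq:scalar}) gives
\begin{equation}\label{eq:f1}
G_T=\bar G_T+o(n)\quad\text{if the rows indexed by $T$ have bounded sums and entries }o(1).
\end{equation}

Second, $G_T$ and $\bar G_T$ are nondecreasing in $T$, and
\begin{equation}\label{eq:f2}
G\le G_T+\sum_{j\notin T}\iota(\lambda_j).
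\end{equation}
Indeed, for $T\subset T'$, the chain rule and the independence of the phases give
\[
0\le\MI(z_{T'};Y\mid z_{T'^c})-\MI(z_T;Y\mid z_{T^c})\le\sum_{j\in T'\setminus T}\MI(z_j;Y\mid z_{[n]\setminus\{j\}})=\sum_{j\in T'\setminus T}\iota(\lambda_j).
\]
For $\bar G_T$, extend a maximizer by $x_j=e(\lambda_j)$.

Third, $\bar G$ is attained at $x=\xi$. If $\lambda_j\ge\Lambda$ outside $T$, then (\ref{eq:perron}) gives $\sum_{j\notin T}\xi_j\le2n/\Lambda$ and
\begin{equation}\label{eq:f3}
\bar G\le\bar G_T+\sum_{j\notin T}\xi_j(S\xi)_j\le\bar G_T+n\sqrt{2/\Lambda}.
\end{equation}

\paragraph{Step 2: Weakening the edges between vertices of large degree.} Fix $\Lambda\ge2s_0$, and let $T=\{j:\lambda_j<\Lambda\}$. On each edge put
\[
s_{jk}'=s_{jk}\min(1,\Lambda/\lambda_j+\Lambda/\lambda_k).
\]
Edges that meet $T$ are unchanged. The new row sums satisfy $\lambda_j'\ge\Lambda$ outside $T$ and $\sum_j\lambda_j'\le2\Lambda n$. Also $\max s_{jk}'\le\min(\sigma^{-2},2\Lambda/D_{\min})\to0$. We claim that
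\begin{equation}\label{eq:f4}
G(S)\le G(S')+Cn/\Lambda .
\end{equation}

Move along the segment from $S'$ to $S$, and let $s_{jk}$ and $\lambda_j$ denote the current values. The derivative of $G$ in $s_{jk}$ is $e(\lambda_j)+e(\lambda_k)-m_{jk}$, where $m_{jk}$ is the minimum mean squared error for $z_j\bar z_k$. Only edges with $\lambda_j,\lambda_k\ge\Lambda\ge2s_{jk}$ move.

For such an edge, reveal all other phases. What remains are scalar channels for $z_j$ and $z_k$, of strengths $\lambda_j-s_{jk}$ and $\lambda_k-s_{jk}$, together with the edge itself. Let $m(x)$ be the resulting error when the edge has strength $x$ and the two scalar channels are held fixed. Then $m_{jk}\ge m(s_{jk})$, and
\[
m(0)\ge1-g(\lambda_j)g(\lambda_k)\ge e(\lambda_j)+e(\lambda_k)-\frac1{\lambda_j\lambda_k}.
\]
By Lemma \ref{lem:gauss}, $-m'(x)$ is at most twice the mean square of the posterior variance. This is at most twice the fourth moment of the error of any estimator. Normalizing the two scalar observations to modulus one gives an estimator for which that moment is at most $C(\lambda_j^{-2}+\lambda_k^{-2})$. Therefore
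\[
\partial_{s_{jk}}G\le C(\lambda_j^{-2}+\lambda_k^{-2}).
\]
Summing over edges and integrating along the segment, we get $G(S)-G(S')\le C\sum_j\int_\Lambda^\infty\lambda^{-2}d\lambda$. This is (\ref{eq:f4}).

\paragraph{Step 3: Conclusion.} Let $T'=\{j:\lambda_j'\le\Lambda^2\}$. Then
\[
\sum_{j\notin T'}\iota(\lambda_j')\le2\Lambda n\,\frac{\log(1+\Lambda^2)}{\Lambda^2}\le\frac{Cn}{\sqrt\Lambda}.
\]
Apply (\ref{eq:f4}), then (\ref{eq:f2}) and (\ref{eq:f1}) to $(S',T')$, and then monotonicity and (\ref{eq:f3}) to $(S',T)$. We obtain
\[
G(S)\le\bar G_{T'}(S')+\frac{Cn}{\sqrt\Lambda}+o(n)\le\bar G_T(S')+\frac{Cn}{\sqrt\Lambda}+o(n).
\]
Here $\bar G_T(S')=\bar G_T(S)\le\bar G(S)$. In the other direction, the rows of $S$ indexed by $T$ agree with those of $S'$, so (\ref{eq:f1}) applies to $(S,T)$. With (\ref{eq:f3}),
\[
G(S)\ge G_T(S)=\bar G_T(S)+o(n)\ge\bar G(S)-n\sqrt{2/\Lambda}-o(n).
\]
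Letting $n\to\infty$ and then $\Lambda\to\infty$ proves the lemma. \qed

\end{document}
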